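# When phylogeny helps: sharp sample sizes for weak couplings in the equilibrium Ising model of an alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared ancestry is normally counted as a loss of data in inverse Ising inference. We ask whether it can be a gain. We use the equilibrium model of Obermayer and Levine, with a known binary tree and hidden ancestors. The $N$ loci interact on a graph of bounded degree, through couplings that are all of the same small order $\varepsilon$. Recovering this graph from independent samples takes of order $\varepsilon^{-2}\ln N$ sequences. For zero fields and every tree shape, with branch correlations $R$ in a fixed compact subinterval of $(2^{-1/2},1)$, we give an explicit sum over nodes that decides up to constants when recovery is possible. On a uniform perfect tree without fields, the number of sequences needed has the independent order if $2R^4<1$. It drops to order $\varepsilon^{-\kappa}\ln N$, with $\kappa=\ln2/\ln(2R^2)<2$, if $2R^4>1$. For this tree we also find the sharp order with unknown bounded fields. A polynomial-time estimator attains these bounds, and observing the ancestors would not improve them. The same threshold limits the rescaling of moments. On deep perfect trees without fields, rescaling recovers weak couplings up to an explicit factor below the threshold. Above it, rescaling can rank a non-interacting pair above an interacting one, however weak the couplings are.

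---

Pairwise maximum-entropy models are widely used to find interacting positions in sequence alignments. For independent samples, the amount of data required is well understood. A bounded-degree graph on $N$ loci, with couplings of small order $\varepsilon$, can be recovered from $O(\varepsilon^{-2}\ln N)$ samples [1], and no method can do with a smaller order [2].

Homologous sequences are related by descent. Obermayer and Levine [3] describe this by one Ising model for the whole alignment, in which neighbours on the phylogeny attract each other and the couplings between loci act at every node, ancestors included. They found that ancestry inflates both the observed correlations and their fluctuations. They proposed to undo the inflation by rescaling the moments with a factor derived for a linear chain, and left open whether the bias matters when only the interaction graph is wanted.

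Later studies of alignments have analysed or corrected phylogenetic noise [4–6]. Rigorous results for dependent samples typically preserve the square-root rate or quantify its loss. Dagan et al. [7] obtain errors decaying as $M^{-1/2}$ from $M$ fully observed Ising samples coupled along a chain. For Gaussian traits on trees, Ané, Ho and Roch [8] obtain this rate for covariance parameters and a transition to slower rates for the mean. Dependence is known to help in detecting external fields in fully observed Ising models at a critical point [9,10].

Here we ask whether the inflation of the signal can outrun that of the noise, so that $M$ related sequences reveal weaker couplings than $M$ independent ones. We show that it can, by a power of $M$ and over a whole interval of branch lengths. For two loci without fields, the product of the two columns is an Ising model on a tree in a uniform field. Our threshold and the exponent $\kappa$ are then those of the classical free-energy singularity of the Cayley tree [11–13]. What is new is that this singularity sets the exact cost of recovering an entire graph from the leaves alone, together with a formula for arbitrary tree shapes and the consequence for rescaling.

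Section 1 defines the problem and proves the estimates we need. The theorems are in Sec. 2, and their statements need only Sec. 1.1. Section 3 discusses their scope.

## 1. Methods

### 1.1 Definition of the problem

The phylogeny is a rooted tree with $M$ leaves. Each internal node has two children, except that the root may have three, so unrooted binary trees are included. The branch from $v$ to its parent $\bar v$ has coupling $K_v$ and correlation $R_v=\tanh K_v\in[R_-,R_+]\subset(0,1)$. Each node carries a row of spins $x_{vi}=\pm1$, for $i=1,\dots,N$ with $N\ge3$. The model of [3], without species-specific background fields, is

$$
P(\mathbf x)\propto\exp\Big(\sum_{v\ne\text{root}}\sum_iK_vx_{vi}x_{\bar vi}+\sum_{v,i}h_ix_{vi}+\sum_{i<j}J_{ij}Q_{ij}\Big),\qquad Q_{ij}=\sum_vx_{vi}x_{vj}. \tag{1}
$$

We observe the leaf rows of one configuration. The unknown parameters satisfy three conditions:

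- $|h_i|\le\eta$ for every locus;
- each locus has at most $d$ nonzero couplings;
- each nonzero coupling obeys $\varepsilon\le|J_{ij}|\le A\varepsilon$.

*Recovery* means finding $\operatorname{sign}J_{ij}\in\{-1,0,1\}$ for all pairs. The tree, the $K_v$ and the bounds $d,A,\varepsilon,\eta$ are known. We treat two settings.

- **General trees.** The shape is arbitrary, $2R_-^2>1$ and $\eta=0$. The condition on $R_-$ is the Kesten–Stigum condition for ancestral reconstruction [14].
- **Perfect trees.** The tree is perfect binary with $M=2^n$ leaves, $R_v\equiv R\in(0,1)$, and $0\le\eta\le1$. We write $\theta=R^2$, and measure height from the leaves.

Unless stated otherwise, positive constants $c,C,\dots$ depend only on $d,A,R_\pm$, and $\asymp$ means equality up to such constants. Throughout, $\varepsilon$ is below a sufficiently small constant.

Write $u\preceq v$ if $u$ belongs to the clade of $v$, which includes $v$, and $u\prec v$ if also $u\ne v$. Let $|vu|$ be their distance and $R_{vu}$ the product of the branch correlations between them. The central quantities are

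$$
a_v=\sum_{u\preceq v}R_{vu}^2=1+\sum_{w:\,\bar w=v}R_w^2a_w,\qquad I(\varepsilon)=\sum_v\min(1,\varepsilon a_v)^2. \tag{2}
$$

The number $a_v$ is the factor by which the clade of $v$ amplifies a weak coupling. At height $k$ in a perfect tree it equals $a_k=\sum_{l=0}^k(2\theta)^l$.

### 1.2 Uncoupled columns

Let $E_0$ denote expectation with $\mathbf J=0$ and the true fields. The columns are then independent, and we drop the locus index when possible. Summing out nodes from the leaves upwards gives the cavity fields

$$
H_v=h+\sum_{w:\,\bar w=v}g_w(H_w),\qquad g_w(H)=\operatorname{atanh}(R_w\tanh H).
$$

Read downwards, a column is a Markov chain with $E_0[x_v\mid x_{\bar v}]=\tanh(K_vx_{\bar v}+H_v)$. Hence

$$
x_v=\rho_vx_{\bar v}+\mu_v+\xi_v,\qquad \rho_v=g_v'(H_v)=\frac{R_v(1-\tanh^2H_v)}{1-R_v^2\tanh^2H_v},\qquad|\mu_v|\le|H_v|, \tag{3}
$$

where the $\xi_v$ are bounded martingale differences in any top-down order. In particular, $R_ve^{-H_v^2}\le\rho_v\le R_v$. This description stays valid inside a clade when the rows outside it are fixed. Define $\rho_{vu}$ in the same way as $R_{vu}$.

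On a general tree, call every proper clade with at least two leaves *admissible*. On a perfect tree, call a clade of height $k\ge1$ admissible if $k=1$, or if $2R^2>1$ and $\eta(2R)^k\le1$. For $u\prec v$ in an admissible clade,

$$
cR_{vu}\le\rho_{vu}\le R_{vu},\qquad E_0\xi_u^2\ge c,\qquad|E_0[x_u\mid x_v]|\le CR_{vu}. \tag{4}
$$

This is immediate if $h=0$ or $k=1$. Otherwise $|g(H)|\le R|H|$ gives $|H|\le C(2R)^{l-k}$ at height $l$. The sum of $H^2$ along a descending path is therefore bounded, which proves the first two claims. If $v$ and $u$ have heights $k'$ and $l$, the terms $\mu$ contribute at most

$$
C\sum_{m=l}^{k'-1}(2R)^{m-k'}R^{m-l}=CR^{k'-l}\sum_{m=l}^{k'-1}(2R^2)^{m-k'}
$$

to $E_0[x_u\mid x_v]$. This proves the third.

For a set $U$ of nodes, put $Q^U_{ij}=\sum_{u\in U}x_{ui}x_{uj}$. Let $q_v(x_{vi},x_{vj})$ be the conditional $E_0$-expectation of $\sum_{u\preceq v}x_{ui}x_{uj}$ given the two spins at $v$. If $U$ is a clade, revealing its rows from the top and applying Hoeffding's lemma gives

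$$
\ln E_0e^{t(Q^U_{ij}-E_0Q^U_{ij})}\le\frac{t^2}{8}\sum_{v\in U}(\max q_v-\min q_v)^2. \tag{5}
$$

In an admissible clade, (4) yields $|q_v|\le Ca_v$.

### 1.3 Contrasts

We cancel the state of an ancestor by subtracting two estimates of it, as in Felsenstein's contrasts [15]. The estimates are the linear ones used in reconstruction on trees [14]. They are computed on sets of nodes that we call *units*, of two kinds.

**Clades.** Let $U$ be an admissible clade. Set $S_v=x_v$ at a leaf. At a node with children $v',v''$, set

$$
S_v=\frac12\Big(\frac{S_{v'}}{R_{v'}}+\frac{S_{v''}}{R_{v''}}\Big),\qquad D_v=\frac{S_{v'}}{R_{v'}}-\frac{S_{v''}}{R_{v''}}.
$$

The statistic and the weight of the unit are

$$
F^U_{ij}=\sum_{v\in U\text{ internal}}a_vD_{vi}D_{vj},\qquad W_U=\sum_{v\in U}a_v^2.
$$

**Triples.** These are used only on general trees, where $h=0$. Let $v_1,v_2,v_3$ be consecutive non-root nodes on a descending path, with leaf children $\alpha_1,\alpha_2,\alpha_3$. Put $U=\{v_2,\alpha_1,\alpha_2,\alpha_3\}$. An odd function of two spins is linear, so $E_0[x_{v_2}\mid x_{v_1},x_{v_3}]=p_1x_{v_1}+p_3x_{v_3}$, with $p_1,p_3\in[0,1]$. Set

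$$
D=\frac{x_{\alpha_2}}{R_{\alpha_2}}-p_1\frac{x_{\alpha_1}}{R_{\alpha_1}}-p_3\frac{x_{\alpha_3}}{R_{\alpha_3}},\qquad F^U_{ij}=D_iD_j,\qquad W_U=1.
$$

Both statistics depend only on the leaves.

**Lemma 1.** *Fix arbitrary rows outside a unit $U$, and write $F=F^U_{ij}$ and $Q=Q^U_{ij}$. Under the conditional law $E_0$:*

1. *averaging $F$ over either one of its two columns gives zero;*
2. $\|F\|_4\le CW_U^{1/2}$*;*
3. $E_0[FQ]\ge c_0W_U$*;*
4. $\ln E_0e^{t(Q-E_0Q)}\le Ct^2W_U$ *for all real $t$.*

*Proof.* Consider a clade. We have $E_0[D_v\mid x_v]=0$. For $h=0$ this holds because $E_0[S_w\mid x_w]=x_w$. On a perfect tree it holds for every $h$, by exchanging the two subclades. Part 1 follows, and part 4 follows from (5).

Expanding with (3) gives $D_v=\sum_{u\prec v}\beta_{vu}\xi_u$, where

$$
\beta_{vu}=\pm\frac{2^{1-|vu|}}{R_{vu}}\sum_{\text{leaves }\alpha\preceq u}2^{-|u\alpha|}\frac{\rho_{u\alpha}}{R_{u\alpha}}.
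$$

The sign is positive in the clade of $v'$ and negative in that of $v''$. The weights $2^{-|u\alpha|}$ add up to one, so the last sum lies in $[c,1]$.

The part of the matrix $\beta$ with $|vu|=k$ has rows with disjoint supports of size at most $2^k$. Its operator norm is thus at most $2(2R_-^2)^{-k/2}$. Summing over $k$ gives $\|\beta\|\le C$; for a clade of height one there is only one term. By Azuma's inequality, $\|\sum_vt_vD_v\|_4\le C(\sum_vt_v^2)^{1/2}$ for all coefficients $t_v$. Conditioning on column $j$ now gives

$$
E_0F^4\le CE_0\Big(\sum_va_v^2D_{vj}^2\Big)^2\le CW_U^2,
$$

which is part 2.

By independence of the columns,

$$
E_0[FQ]=\sum_va_v\sum_{u\in U}E_0[D_{vi}x_{ui}]\,E_0[D_{vj}x_{uj}].
$$

Only nodes $u\prec v$ contribute. For $u\preceq v'$,

$$
E_0[D_vx_u]=\sum_{u\preceq w\preceq v'}\beta_{vw}\rho_{wu}E_0\xi_w^2\ge cR_{v'u},
$$

as one sees by keeping the term $w=v'$. The same holds with the opposite sign in the clade of $v''$. The inner sum is therefore at least $c(a_{v'}+a_{v''})\ge 2ca_v/3$. The internal nodes carry at least a third of $W_U$, which proves part 3.

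For a triple, $E_0D=0$ by construction, and parts 2 and 4 hold by boundedness. The variables $x_{\alpha_1}$, $x_{\alpha_3}$ and $(x_{v_2},x_{\alpha_2})$ are conditionally independent. So, whatever the fixed rows are, $E_0[Dx_u]$ is nonpositive for $u=\alpha_1,\alpha_3$, nonnegative for $u=v_2$, and at least $1-R_+^2$ for $u=\alpha_2$. Hence $E_0[FQ]\ge(1-R_+^2)^2$. ∎

### 1.4 Cluster expansion and the estimator

We now restore the couplings, with errors that do not depend on $N$. The method is the standard polymer expansion [16].

**Lemma 2.** *There is a constant $\delta\in(0,1)$ with the following property. Let $U$ be a unit with $\varepsilon^2W_U\le\delta^2$, and let $E$ be expectation under (1) given arbitrary rows outside $U$. Then*

$$
\big|EF^U_{ij}-J_{ij}E_0[F^U_{ij}Q^U_{ij}]\big|\le\frac{c_0}{10}\varepsilon W_U,\qquad E(F^U_{ij})^2\le CW_U.
$$

*Proof.* For an edge $e$ of the interaction graph, put $V_e=J_e(Q^U_e-E_0Q^U_e)$ and $f_e=\exp(V_e)-1$. For other pairs, put $V_e=f_e=0$. Part 4 of Lemma 1 gives

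$$
\|f_e\|_{4d}\le\tau:=C\varepsilon W_U^{1/2},\qquad\|f_e-V_e\|_2\le C\tau^2.
$$

Take $\delta$ so small that $8d^2\tau\le1$.

Any edge set $\gamma$ splits into at most $2d$ matchings, and the factors within a matching are independent. By Hölder's inequality, $f_\gamma=\prod_{e\in\gamma}f_e$ satisfies $\|f_\gamma\|_2\le\tau^{|\gamma|}$. At most $d^{2m}$ connected sets of $m$ edges meet a given locus, since each is traced by a walk of length $2m$.

For a set $X$ of loci, let $Z(X)=E_0\prod_{e\subset X}(1+f_e)$. We claim that

$$
|Z(X)/Z(X\setminus\{i\})-1|\le4d^2\tau\le\tfrac12\qquad(i\in X). \tag{6}
$$

Expand the product and isolate the component containing $i$. Writing $[\gamma]$ for the loci met by $\gamma$, we get

$$
Z(X)=Z(X\setminus\{i\})+\sum_\gamma E_0[f_\gamma]\,Z(X\setminus[\gamma]),
$$

where $\gamma$ runs over nonempty connected edge sets in $X$ that meet $i$. By induction on $|X|$, we have $Z(X\setminus[\gamma])\le2^{|\gamma|}Z(X\setminus\{i\})$. The bound $\sum_{m\ge1}(2d^2\tau)^m\le4d^2\tau$ proves (6).

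Now let $X$ contain all loci. For any function $F$ of columns $i$ and $j$,

$$
EF=\sum_\gamma E_0[Ff_\gamma]\,\frac{Z\big(X\setminus([\gamma]\cup\{i,j\})\big)}{Z(X)},
$$

where every component of $\gamma$ meets $\{i,j\}$. The terms with $m$ edges total at most $4(m+1)(2d^2\tau)^m\|F\|_2$ in absolute value. So $|EF|\le C\|F\|_2$. Applied to $(F^U_{ij})^2$, this gives the second assertion.

For $F=F^U_{ij}$, part 1 of Lemma 1 removes all terms with $m\le1$ except $\gamma=\{ij\}$. For that term the ratio of partition functions is $1+O(\tau)$. Therefore

$$
EF=J_{ij}E_0[FQ^U_{ij}]+O(\tau^2\|F\|_2).
$$

The error is at most $C\delta\varepsilon W_U$, and a small $\delta$ completes the proof. ∎

**The estimator.** Take disjoint units, no two of them joined by a branch, each with $\varepsilon^2W_U\le\delta^2$. Let $W$ be their total weight. Clip each $F^U_{ij}$ to $[-C_1/\varepsilon,C_1/\varepsilon]$, and let $Y_{ij}$ be the sum of the clipped values. Report the sign of $Y_{ij}$ if $|Y_{ij}|>c_0\varepsilon W/2$, and zero otherwise. This takes $O(MN^2)$ arithmetic operations.

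Given all rows outside the units, the units are independent. Clipping changes a mean by at most $\varepsilon E(F^U_{ij})^2/C_1$, which is below $c_0\varepsilon W_U/10$ for a large constant $C_1$. If $J_{ij}=0$, the conditional mean of $Y_{ij}$ thus has modulus at most $c_0\varepsilon W/5$. Otherwise it has the sign of $J_{ij}$ and modulus at least $4c_0\varepsilon W/5$. The conditional variance is at most $CW$. Bernstein's inequality and a union bound give

$$
P(\text{recovery fails})\le N^2e^{-c\varepsilon^2W}. \tag{7}
$$

### 1.5 Choosing units on a general tree

The units avoid the parts of the tree where the amplified couplings are strong. The next lemma shows that this loses only a constant factor.

**Lemma 3.** *On a general tree with $I(\varepsilon)>1$, units for the estimator can be chosen in linear time so that $\varepsilon^2W\ge cI(\varepsilon)$.*

*Proof.* Put $B=\delta/\varepsilon$ and $W_v=\sum_{u\preceq v}a_u^2$. Call $v$ *heavy* if $W_v>B^2$, and *light* otherwise. The heavy nodes form a subtree $\mathcal H$ containing the root. Let $\mathcal L$ be the set of light children of heavy nodes, and let $W_{\mathcal L}=\sum_{w\in\mathcal L}W_w$. Then $|\mathcal H|\le|\mathcal L|\le W_{\mathcal L}$.

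Let $z$ count the heavy nodes without a heavy child. Each such node satisfies $B^2<W_v\le C\sum_{\bar w=v}W_w$ by (2). Thus $zB^2\le CW_{\mathcal L}$. Fewer than $z$ nodes have several heavy children.

Define $\varphi(a)=a^2$ for $0\le a\le B$, and $\varphi(a)=2Ba-B^2$ for $a>B$. This function is convex and increasing, with

$$
\min(a,B)^2\le\varphi(a)\le a^2,\qquad2Ba-B^2\le\varphi(a)\le2Ba.
$$

For heavy $v$, let $r_v$ be one plus the sum of $a_w$ over its light children. Then $\sum_{\mathcal H}r_v^2\le CW_{\mathcal L}$. With sums over the heavy children $w$, we have $a_v\le R_+^2\sum_wa_w+r_v$. Convexity gives

$$
\varphi(a_v)\le R_+^2\sum_w\varphi(a_w)+3B^2\,\mathbf 1\{v\text{ has several heavy children}\}+\frac{r_v^2}{1-R_+^2}.
$$

Summing over $\mathcal H$ and absorbing the first term on the right yields $\sum_{\mathcal H}\varphi(a_v)\le CW_{\mathcal L}$. The sum of $a_v^2$ over light nodes is exactly $W_{\mathcal L}$. Hence

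$$
I(\varepsilon)\le\delta^{-2}\varepsilon^2\sum_v\min(a_v,B)^2\le C\varepsilon^2W_{\mathcal L}.
$$

Take as units the clades of the nodes in $\mathcal L'$, the set of members of $\mathcal L$ that are not leaves. It remains to account for the single leaves in $\mathcal L$. Since $B$ is large, a node with only leaf children is light, so $z\le|\mathcal L'|$.

Call a non-root heavy node *plain* if it has one leaf child and one heavy child. Any other heavy node is the root, has several heavy children, or has a child in $\mathcal L'$. There are at most $2|\mathcal L'|$ of these. The plain nodes form descending paths, each ending just above a different non-plain heavy node. Cut the paths into consecutive triples, leaving at most two nodes on each path, and add the corresponding units.

If there are $n_3$ triples, then $\mathcal L$ contains at most $3n_3+10|\mathcal L'|$ single leaves. Thus $W_{\mathcal L}\le11W$. The chosen units are disjoint and non-adjacent. ∎

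### 1.6 The information carried by one coupling

Fix a common field $h$. Consider the $N(N-1)$ models with a single nonzero coupling, equal to $\pm\varepsilon$. The function $\psi(t)=\ln E_0e^{t(Q_{ij}-E_0Q_{ij})}$ is convex and nonnegative. The model with $J_{ij}=t$ has relative entropy $t\psi'(t)-\psi(t)\le\psi(2t)$ with respect to the uncoupled model. By Fano's inequality, every method, even one that sees all ancestors, has on one of these models

$$
P(\text{recovery})\le\frac{\max_\pm\psi(\pm2\varepsilon)+\ln2}{\ln(N(N-1))}. \tag{8}
$$

This is below $1/2$ whenever $\psi(\pm2\varepsilon)\le\frac1{10}\ln N$.

For perfect trees with $2\theta^2\ge1$, define

$$
\Lambda(k)=\sum_{l=0}^k(2\theta^2)^l,\qquad k_\varepsilon=\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(2\theta)}\Big\rfloor,\qquad k_\eta=\Big\lfloor\frac{\ln(1/\eta)}{\ln(2R)}\Big\rfloor,
$$

with $k_\eta=\infty$ if $\eta=0$. At these heights the amplified coupling and the amplified field reach order one.

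**Lemma 4.** *(a) If $h=0$, then $\psi(\pm2\varepsilon)\le CI(\varepsilon)$ on every tree, with no condition on $R_-$.*

*(b) On a perfect tree with $2\theta^2\ge1$ and $h=\eta>0$, we have $\psi(\pm2\varepsilon)\le C\varepsilon^2M\Lambda(k_\eta)$.*

*Proof.* (a) The products $\sigma_v=x_{vi}x_{vj}$ form a symmetric Markov chain on the tree, with correlations $R_v^2$. For real $b$,

$$
E_0[e^{b\sigma_w}\mid\sigma_{\bar w}]=\cosh b+R_w^2\sigma_{\bar w}\sinh b\le\exp\big(b^2/2+\sigma_{\bar w}\operatorname{atanh}(R_w^2\tanh b)\big).
$$

Integrating upwards gives $\psi(t)\le\frac12\sum_vb_v^2$, where $b_v=t+\sum_{\bar w=v}\operatorname{atanh}(R_w^2\tanh b_w)$. This recursion implies both $|b_v|\le|t|a_v$ and $|b_v|\le|t|+3\operatorname{atanh}R_+^2$.

(b) Index nodes by their height. Since $\tanh H\ge H/(1+H)$, we have $1/H_{k+1}\le(1+1/H_k)/(2R)$. Therefore

$$
\frac1{H_k}\le\frac1{\eta(2R)^k}+\frac1{2R-1},
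$$

and $H_{k_\eta}\ge c$.

The map $2g$ is increasing, bounded and strictly concave on $[0,\infty)$, with slope $2R>1$ at zero. Its iterates from $c$ converge to its positive fixed point, where its slope is below one. As $H_{k+1}\ge2g(H_k)$, it follows that $2\rho_k\le1-c'$ for all $k\ge k_\eta+C$.

Let $\lambda_k$ be the largest change in $q_v$, at height $k$, caused by flipping one argument. Flipping a parent changes the law of its child by $\rho$ in total variation, so $\lambda_{k+1}\le2+2\rho_k\lambda_k$. For $k\le k_\eta$, (4) gives $\lambda_k\le C(2\theta)^k$. Consequently $\lambda_k\le C(2\theta)^{\min(k,k_\eta)}$ for all $k$. Now (5) gives

$$
\psi(t)\le Ct^2M\sum_k2^{-k}\lambda_k^2\le Ct^2M\Lambda(k_\eta).\qquad∎
$$

### 1.7 Moments on a perfect tree

Take a perfect tree with $\mathbf h=0$ and $\mathbf J=\varepsilon\mathbf J^0$, where $N$ and $\mathbf J^0$ are fixed. Let $m_i$ and $m_{ij}$ be the averages of $x_{\alpha i}$ and $x_{\alpha i}x_{\alpha j}$ over the leaves. When $2\theta^2>1$, put $\kappa=\ln2/\ln(2\theta)\in(1,2)$, so that $\theta=(2\theta)^{-(\kappa-1)}$.

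**Lemma 5.** *As $n\to\infty$, $m_i\to0$ and $m_{ij}\to m_{ij}^\infty$ in probability, for constants $m^\infty_{ij}$. As $\varepsilon\to0$,*

$$
m^\infty_{ij}=\frac{1+\theta}{1-2\theta^2}J_{ij}+o(\varepsilon)\quad\text{if }2\theta^2<1,\qquad m^\infty_{ij}=O\big(\varepsilon^{2(\kappa-1)/3}\big)\quad\text{if }2\theta^2>1.
$$

*Proof.* In this proof constants may depend on $N$ and $\mathbf J^0$. Let $\mathcal T$ be the transition operator of a row at $\mathbf J=0$. It multiplies monomials of degree $m$ by $R^m$. Under (1), the rows form a Markov chain on the tree. Its transition operator into height $k$ is

$$
\mathcal P_k\chi=\frac{\mathcal T(\chi e^{\Phi_k})}{\mathcal Te^{\Phi_k}},\qquad\Phi_0=\sum_{i<j}J_{ij}x_ix_j,\qquad\Phi_{k+1}=\Phi_0+2\ln\mathcal Te^{\Phi_k}.
$$

Set $\chi_0=x_ix_j$ and $\chi_{k+1}=\mathcal P_k\chi_k$. Then $\chi_k$ is the conditional mean of $x_{\alpha i}x_{\alpha j}$ given the ancestor at height $k$.

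The oscillation of $\Phi_k$ exceeds that of $\Phi_0$ by at most $4KN$, so all transition probabilities are bounded below. The ranges of the $\chi_k$ are therefore nested and shrink geometrically to a point $m^\infty_{ij}$. The covariance between two leaves decays geometrically in the height of their last common ancestor, and Chebyshev's inequality gives convergence in probability. The same argument and spin-flip symmetry give $m_i\to0$.

Let $\bar\chi$ and $\|\chi\|$ denote the mean and standard deviation under the uniform measure. The functions $\Phi_k,\chi_k$ are even, and $\|\mathcal T\chi\|\le\theta\|\chi\|$ for even $\chi$. While $\|\Phi_k\|\le1$, Taylor expansion gives

$$
\|\Phi_{k+1}\|\le C\varepsilon+(2\theta+C\|\Phi_k\|)\|\Phi_k\|,\qquad\max|\mathcal P_k\chi-\mathcal T\chi|\le C\|\Phi_k\|\,\|\chi\|.
$$

Fix $\omega>\max(1,2\theta)$. Let $k_1$ be the largest $k$ for which $\varepsilon\omega^k$ is below a small constant depending on $\omega$. For $k\le k_1$, induction gives $\|\Phi_k\|\le C\varepsilon\omega^k$, and then

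$$
\|\chi_k\|\le\prod_{l<k}(\theta+C\varepsilon\omega^l)\le C\theta^k.
$$

With $\Delta_k=\bar\chi_{k+1}-\bar\chi_k$, we obtain

$$
m^\infty_{ij}=\sum_{k<k_1}\Delta_k+O(\theta^{k_1}),\qquad|\Delta_k|\le C\varepsilon(\omega\theta)^k. \tag{9}
$$

If $2\theta^2<1$, choose $\omega<1/\theta$, so that $\theta^{k_1}=o(\varepsilon)$. For fixed $k$, we have $\Phi_k=a_k\Phi_0+O(\varepsilon^2)$ and $\chi_k=\theta^kx_ix_j+O(\varepsilon)$. Hence

$$
\Delta_k=\overline{\chi_k\Phi_k}-\overline{\mathcal T\chi_k\,\mathcal T\Phi_k}+O(\varepsilon^2)=(1-\theta^2)\theta^ka_kJ_{ij}+O(\varepsilon^2).
$$

Dominated convergence in (9), together with $\sum_k\theta^ka_k=[(1-\theta)(1-2\theta^2)]^{-1}$, proves the first estimate.

If $2\theta^2>1$, (9) gives $|m^\infty_{ij}|\le C\theta^{k_1}\le C\varepsilon^{\ln(1/\theta)/\ln\omega}$. The exponent tends to $\kappa-1$ as $\omega\downarrow2\theta$, which proves the second. ∎

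## 2. Results

### 2.1 Trees of arbitrary shape

The single number $I(\varepsilon)$ of Eq. (2) measures what a phylogeny is worth.

**Theorem 1.** *Consider a general tree, so that the fields vanish and $2R_-^2>1$.*

*(a) An estimator that uses only the leaves and $O(MN^2)$ operations fails with probability at most $N^2e^{-cI(\varepsilon)}$, for every allowed $\mathbf J$.*

*(b) If $I(\varepsilon)\le c\ln N$, every estimator fails with probability above $1/2$ for some allowed $\mathbf J$, even if it is given all ancestral sequences.*

*Proof.* Part (a) is trivial for $I(\varepsilon)\le1$. Otherwise it follows from (7) and Lemma 3. Part (b) follows from (8) and Lemma 4(a). ∎

Since $a_v\ge1$, we always have $I(\varepsilon)\ge\varepsilon^2M$. No tree in this class is worse than independent sampling by more than a constant factor. On a caterpillar tree $a_v$ is bounded, so there is also no gain beyond a constant. Balanced trees can do much better.

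### 2.2 A threshold on perfect trees

For $2R^4>1$, recall that $\kappa=\ln2/\ln(2R^2)$, and put $\nu=\ln(2R^4)/\ln(2R)$. Define

$$
M_*=\ln N\times\begin{cases}\varepsilon^{-2},&2R^4<1,\\[3pt]\varepsilon^{-2}\big/\ln\big(e/\max(\varepsilon,\eta)\big),&2R^4=1,\\[3pt]\max\big(\varepsilon^{-\kappa},\ \varepsilon^{-2}\eta^{\nu}\big),&2R^4>1.\end{cases}
$$

**Theorem 2.** *Consider a perfect tree with any fixed $R\in(0,1)$ and unknown fields $|h_i|\le\eta\le1$. If $M\ge CM_*$, the estimator of Sec. 1.4 succeeds with probability at least $1-1/N$, for all allowed parameters. If $M\le cM_*$, every estimator fails with probability above $1/2$ for some allowed parameters, even if it is given all ancestral sequences.*

*Proof.* Suppose $2\theta^2<1$. The clades of height one give $W\ge M$ in (7). Also $I(\varepsilon)\le\varepsilon^2M\sum_k2^{-k}a_k^2\le C\varepsilon^2M$, so (8) and Lemma 4(a) give the lower bound.

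Now let $2\theta^2\ge1$ and $\ell=\min(k_\varepsilon,k_\eta)$. Then $a_k\asymp(2\theta)^k$ and

$$
M_*\asymp\frac{\ln N}{\varepsilon^2\Lambda(\ell)}.
$$

Splitting the sum (2) at height $k_\varepsilon$ gives

$$
I(\varepsilon)\le C\varepsilon^2M\Lambda(k_\varepsilon)+M2^{-k_\varepsilon}\le C\varepsilon^2M\Lambda(k_\varepsilon).
$$

The lower bound follows from (8) and Lemma 4, using $h=0$ if $\ell=k_\varepsilon$ and $h=\eta$ otherwise.

For the upper bound, note that a clade of height $k$ has weight $W_U\asymp2^k\Lambda(k)$. Choose the largest $k\le\min(n,\max(\ell,1))$ with $\varepsilon^2W_U\le\delta^2$. Then $k\ge1$, and the clades of this height are admissible. Using all of them gives $W\asymp M\Lambda(k)$.

- If $2\theta^2>1$, then $W_U\asymp(2\theta)^{2k}$, and $M\ge\varepsilon^{-\kappa}$ implies $n\ge k_\varepsilon$. Hence $k\ge\ell-C$.
- If $2\theta^2=1$, then $W_U\le C4^k$ and $M\ge1/\varepsilon$. Hence $k\ge c\ell$.

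In both cases $\Lambda(k)\ge c\Lambda(\ell)$, and (7) completes the proof. ∎

The threshold lies at $K=\operatorname{atanh}2^{-1/4}\approx1.22$, where neutral sister sequences are about 85% identical. At 95% identity, $\kappa\approx1.18$. Above the threshold and without fields, the weakest recoverable coupling has order $(\ln N/M)^{1/\kappa}$, against $(\ln N/M)^{1/2}$ for independent samples. A polynomial gain survives when the fields are as large as the couplings. Fields of order one remove it.

### 2.3 Rescaling on either side of the threshold

In the setting of Sec. 1.7, fix $s,s'\in(0,1]$. Let $\hat{\mathbf J}$ be obtained from the moments $(s'm_i,sm_{ij})$, either by an exact maximum-entropy fit or by mean-field inversion. The choice $s=s'=1$ is naive inference. The prescription of [3], computed from the background model, gives $s=1/\cosh2K$ and $s'=e^{-2K}$ on this tree. Their tree-based sequence weights are uniform here by symmetry.

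Both fits are smooth near zero moments, with $\hat J_{ij}=sm_{ij}$ up to terms of second order in the moments. By Lemma 5, for small $\varepsilon$ they converge in probability as $n\to\infty$, to a limit $\hat{\mathbf J}^\infty$.

**Theorem 3.** *Consider perfect trees without fields.*

*(a) If $2R^4<1$, then for every fixed $N$ and $\mathbf J^0$, with $\mathbf J=\varepsilon\mathbf J^0$,*

$$
\hat J^\infty_{ij}=s\,\frac{1+R^2}{1-2R^4}\,J_{ij}+o(\varepsilon).
$$

*(b) If $2R^4>1$, then for every $L$ there is a fixed graph, containing the edge $\{3,4\}$ but not $\{1,2\}$, with the following property. If all its edges have coupling $\varepsilon$, then $\hat J^\infty_{12}>L|\hat J^\infty_{34}|$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Part (a) is immediate from Lemma 5.

For (b), let $\{3,4\}$ be an isolated edge, and join both 1 and 2 to each of $r$ further loci. Lemma 5 gives $\hat J^\infty_{ij}=sm^\infty_{ij}+o(\varepsilon^{\kappa-1})$. It suffices to prove, for small $\varepsilon$ and with constants independent of $r$, that

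$$
|m^\infty_{34}|\le C\varepsilon^{\kappa-1},\qquad m^\infty_{12}\ge c(\sqrt r\,\varepsilon)^{\kappa-1}. \tag{10}
$$

The claim then follows by taking $r$ large.

The product of columns 3 and 4 is a single column with correlation $\theta$ and field $\varepsilon$. Its cavity field at height $k$ is at most $\varepsilon a_k$. Iterating (3) up to height $k_\varepsilon$ gives

$$
|m^\infty_{34}|\le\theta^{k_\varepsilon}+\varepsilon\sum_{k<k_\varepsilon}\theta^ka_k\le C\theta^{k_\varepsilon}\le C\varepsilon^{\kappa-1}.
$$

For the other bound we use a consequence of the random-cluster representation and its comparison inequality [17]. In a zero-field ferromagnet, the correlation of two spins is at least the probability that they are connected when each bond of strength $b$ is open independently with probability $\tanh b$. Here bonds within a column are open with probability $R$, and bonds between interacting columns with probability $\tanh\varepsilon$.

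Let $k$ be the least integer with $\varepsilon(2\theta)^k\ge r^{-1/2}$. Let $v$ be the ancestor at height $k$ of a leaf $\alpha$. For one of the further loci $l$, count the leaves below $v$ that are connected to $v$ both within column 1 and within column $l$. This count is generation $k$ of a branching process with offspring law $\mathrm{Bin}(2,\theta)$. As $2\theta>1$, its second moment is at most $C(2\theta)^{2k}$. By the Paley–Zygmund inequality, it is at least $(2\theta)^k/2$ with probability at least a constant $p>0$.

Call $l$ *good* if this holds for column 1 and also for column 2. By Harris's inequality, $l$ is good with probability at least $p^2$. So, with probability at least $p^2/2$, at least $p^2r/2$ loci are good.

Condition on the bonds within columns. For a good $l$, the chance of an open bond between columns 1 and $l$ at one of the counted leaves is at least

$$
1-\exp\big(-\tfrac12(2\theta)^k\tanh\varepsilon\big)\ge cr^{-1/2}.
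$$

The same holds independently for column 2. Each good locus thus connects $(v,1)$ to $(v,2)$ with probability at least $c/r$, independently of the others. These two spins are therefore connected with probability at least a constant independent of $r$.

The paths from $\alpha$ to $v$ in columns 1 and 2 are both open with probability $\theta^k$. Harris's inequality gives $m^\infty_{12}\ge c\theta^k\ge c(\sqrt r\,\varepsilon)^{\kappa-1}$, which proves (10). ∎

## 3. Discussion

### 3.1 Rescaling and contrasts

Theorem 3(a) identifies the rescaling factor for weak couplings on a perfect tree without fields. It is $(1+R^2)/(1-2R^4)$, where the chain gives $\cosh2K=(1+R^2)/(1-R^2)$. Their ratio stays between 0.85 and 1.29 for $K\le1$, which is consistent with the good performance reported in [3]. The ratio diverges at the threshold.

The gain in Theorem 2 and the failure in Theorem 3 have one cause. A clade of height $k$ costs $2^k$ sequences and amplifies a coupling by about $(2R^2)^k$, so the information per sequence scales as $(2R^4)^k$. Above the threshold, the dominant clades are those in which the amplified coupling has reached order one. Indirect correlations are as large as direct ones there, and raw moments inherit them. Contrasts taken a bounded number of levels lower keep a constant fraction of the information while cancelling the inherited states.

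### 3.2 Scope

The comparison with independent samples is made at equal $\mathbf J$. The amplification comes from the equilibrium weight (1), in which an ancestor responds to the couplings throughout its clade. We make no claim for forward-time substitution models with a fixed stationary law.

The bounds are sharp for fixed $d$, $A$ and $R_\pm$, and we have not optimized their dependence on these parameters. For arbitrary tree shapes, the upper bound does not cover nonzero fields or long branches, such as those created by subsampling leaves. Theorem 3 does not cover the critical value $2R^4=1$, or sequence weights computed from the alignment itself.

## 4. Conclusions

In the equilibrium model of an alignment, ancestry can lower the exponent of the sample size needed to find weak, sparse couplings. Without fields and under the Kesten–Stigum condition, recovery becomes possible when $\sum_v\min(1,\varepsilon a_v)^2$ reaches order $\ln N$, whatever the shape of the tree. On perfect trees without fields, related sequences beat independent ones by a power of $\varepsilon$ exactly when $2\tanh^4K>1$. In that regime rescaled moments can misrank interactions even with unlimited data, while contrasts between clades attain the optimal rate.
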